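\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand*\D{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ME}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Norm}[1]{\Bigl\|#1\Bigr\|}

\begin{document}
\title[Existence of Cone-Valued CARMA Processes]{Existence of Cone-Valued CARMA Processes and a Decoupling Inequality}
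\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask in which normal cones of separable Banach spaces the positive state-space models behind CARMA processes can be solved for every subordinator with a Pettis centering. We prove that all such models, with arbitrary ordered noise and state spaces, have an output in the cone if and only if the cone satisfies a vector-valued form of de la Pe\~na's decoupling inequality. For analytic semigroups, the exact condition is a lower $r$-estimate for some finite $r$. Both conditions can fail, so an existence result of Benth, Karbach and Khedher needs a further hypothesis. On $L^a(\R;L^b(\R))$, $1\le a,b<\infty$, all positive state equations are solvable exactly when $a\ge b$. On $C_0(\R^d)$, a positive translation-invariant semigroup admits a solution for every such subordinator exactly when its generator is bounded. Finally, in a separable Banach lattice, all strongly continuous operator kernels can be integrated against all L\'evy processes if and only if the lattice has type~$2$ and its positive cone satisfies the decoupling inequality.
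\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine the cones in which positive linear state-space models driven by subordinators can always be solved. The question comes from Benth, Karbach and Khedher~\cite{BKK}, who extend cone-valued continuous-time autoregressive moving-average (CARMA) processes~\cite{BK} to separable Banach spaces. They define these processes through
\begin{equation}\label{eq:model}
\D X_t=\cA X_t\D t+\cE\D L_t,\qquad Y_t=\cC X_t .
\end{equation}
Their construction rests on \cite[Proposition~2.1]{BKK}. It asserts that the state equation has an analytically weak solution whenever the dual cone is generating, $\cE$ and the semigroup generated by $\cA$ are positive, and $L$ is a subordinator whose L\'evy measure has a Pettis centering. We show that a further geometric assumption is needed, and we identify it. The $L^1$-valued processes, which are the main concern of~\cite{BKK}, are not affected.

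\subsection{State-Space Models and Decoupling}

Given the jumps $z_1,z_2,\dots$ of $L$ before time $t$, their ages $u_1,u_2,\dots$ are independent and uniformly distributed. The jumps contribute $\sum_j\cK(u_j)z_j$ to the output, where $\cK$ is the kernel of the model. Boundedness of $\cK$ controls only the sums $\sum_j\cK(u)z_j$, in which all jumps have the same age. This suggests the inequality
\begin{equation}\label{eq:DP}
\ME\Norm{\sum_{j=1}^m\xi_j'}\le D\,\esssup\Norm{\sum_{j=1}^m\xi_j}.
\end{equation}
Here $\xi_1,\dots,\xi_m$ are arbitrarily dependent random vectors in the cone, and $\xi_1',\dots,\xi_m'$ are independent vectors with the same marginal laws.

Our main result, Theorem~\ref{thm:main}, states that \eqref{eq:DP} is necessary and sufficient for all positive models with values in a normal cone to have an output. The noise and state spaces may be any ordered spaces in this statement. For spaces of the form $L^r(\R;B)$, $r<\infty$, no auxiliary space is needed, since the transport equation on the space itself is the worst case (Theorem~\ref{thm:bochner}). If only analytic semigroups are admitted, \eqref{eq:DP} is replaced by a weaker condition, a lower $r$-estimate for some finite $r$ (Theorem~\ref{thm:analytic}).

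\subsection{Stochastic Convolutions in Banach Spaces}

For Wiener noise, the corresponding questions have known answers. All bounded deterministic integrands are integrable exactly in spaces of type~$2$ \cite{HJP,RS}. The rotation group on $L^a$, $a<2$, can fail to admit a solution~\cite{vNW}, while an analytic semigroup admits one in every Banach space~\cite{DvNW}.

For L\'evy noise, integrability of a given integrand is studied in \cite{Ros,RvG}. There are sufficient conditions in spaces of nontrivial type under additional assumptions on the noise \cite{BZ,Rie}, two-sided estimates in $L^r$~\cite{Dir}, and descriptions of the L\'evy measures on $L^r$ and on UMD spaces~\cite{vNR}. The case of $L^r$ in our existence results can be read from~\cite{Dir}. We know of no earlier description of the cones or lattices in which existence holds for all integrands and all noises. Theorem~\ref{thm:levy} gives the L\'evy counterpart of the type~$2$ theorem for separable lattices: one has to add exactly \eqref{eq:DP}.

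For nonnegative real random variables, moment inequalities of the form \eqref{eq:DP} are due to de la Pe\~na~\cite{dlP}, with sharp constants by Makarychev and Sviridenko~\cite{MS}. We borrow arguments of Hoffmann-J\o rgensen~\cite{HJ}, of Maurey and Pisier~\cite{MP}, and of Pisier~\cite{Pis} at the places indicated. Iterated $\ell^r$-spaces also serve as counterexamples for the central limit theorem in Gin\'e and Zinn~\cite{GZ}.

\subsection{Consequences for Spatio-Temporal Models}

The applications in~\cite{BKK} involve fields indexed by delivery time and location, for which mixed norms are natural. The order of the norms turns out to matter. All positive state equations are solvable on $L^3(\R;L^2(\R))$, whereas the transport equation can fail on $L^2(\R;L^3(\R))$ (Corollary~\ref{cor:mixed}). Both are UMD spaces of type~$2$ and cotype~$3$, so these properties do not decide the question.

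For continuous fields the restriction is severe. Among positive translation-invariant semigroups on $C_0(\R^d)$, only those with a bounded generator work for all subordinators (Theorem~\ref{thm:C0}). In particular the heat equation can fail, which is impossible with Wiener noise in the state space.

\subsection{Layout of the article}
Section~\ref{sec:models} sets up positive models and relates weak solutions to sums of jumps. Section~\ref{sec:analytic} treats bounded generators and analytic semigroups, and Section~\ref{sec:DP} contains the main theorem. In Section~\ref{sec:examples} we examine Bochner, Orlicz and Lorentz spaces. Section~\ref{sec:levy} deals with general L\'evy noise.

\section{Positive State-Space Models in Banach Spaces}\label{sec:models}

In this section, we reduce the existence problem to the convergence of a random series in the cone. Throughout, $C$ and $c$ are positive constants that may change from line to line, and $[m]=\{1,\dots,m\}$.

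\subsection{Subordinators on Normal Cones}

An \emph{ordered space} $(B,K)$ is a separable real Banach space $B$ with a closed convex cone $K\ne\{0\}$ such that $B^*=K^*-K^*$. By Krein's theorem this means that $K$ is normal, or equivalently that some equivalent norm satisfies
\begin{equation}\label{eq:mono}
\|x\|\le\|x+y\|,\qquad x,y\in K;
\end{equation}
see \cite[Chapter~2]{AT}. We always use such a norm. Convergence of a series in $K$ then depends neither on the order nor on the grouping of its terms. Separable Banach lattices are ordered spaces. So are $B^p$, $L^r(\R;B)$ for $r<\infty$, and $C(\T;B)$ with $\T=\R/\mathbb Z$, each with the pointwise order.

As in \cite{BKK}, we consider L\'evy processes with triplet $(\gamma,0,\ell)$ such that $\ell$ is concentrated on $K$, the Pettis centering $I_\ell=\int_{\|z\|\le1}z\,\ell(\D z)$ exists, and $\gamma_0=\gamma-I_\ell\in K$. The word \emph{subordinator} refers to these processes.

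We use two standard facts, valid in every separable Banach space. The first is the L\'evy--It\^o decomposition, with almost sure convergence of the compensated small jumps~\cite{Det}. The second is that an infinitely divisible vector whose L\'evy measure has bounded support has moments of all orders~\cite{dA}. The following lemma is essentially known; compare~\cite{PR}.

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[i)] A subordinator satisfies $L_t=\gamma_0t+\sum_{s\le t}\Delta L_s$ for all $t$ almost surely, with convergence in norm.
\item[ii)] If $L^1,L^2,\dots$ are independent compound Poisson processes with jumps in $K$ and $\sum_k\ME\|L_1^k\|<\infty$, then $\sum_kL^k$ is a subordinator.
\end{enumerate}
\end{lemma}
\begin{proof}
i) The vectors $m_n=\int_{1/n<\|z\|\le1}z\,\ell(\D z)$ increase and converge weakly to $I_\ell$. By Mazur's theorem, there are convex combinations of the vectors $I_\ell-m_n\in K$ of arbitrarily small norm. Hence $m_n\to I_\ell$ in norm by \eqref{eq:mono}. The L\'evy--It\^o decomposition now gives the formula for rational $t$, and both sides are right-continuous.

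ii) Almost surely the series converges locally uniformly. Its sum is a L\'evy process with L\'evy measure $\ell=\sum_k\ell_k$ and characteristic exponent $\int(e^{i\langle f,z\rangle}-1)\,\ell(\D z)$. The vectors $\int_{\|z\|\le1}z\,\ell_k(\D z)$ have norm at most $\ME\|L_1^k\|$. Since $K^*$ is generating, their sum is a Pettis centering, and $\gamma_0=0$.
\end{proof}

\subsection{Outputs and Weak Solutions}

\begin{definition}\label{def:model}
A \emph{positive model with values in $(B,K)$} consists of
\begin{enumerate}
\item[i)] a subordinator $L$ in an ordered space $(U,K_U)$;
\item[ii)] a positive strongly continuous semigroup $(\cS_t)$, with generator $\cA$, on an ordered space $(V,K_V)$;
\item[iii)] positive bounded operators $\cE\colon U\to V$ and $\cC\colon V\to B$.
\end{enumerate}
Its kernel is $\cK(t)=\cC\cS_t\cE$. The model \emph{has an output} if, for every $t$, the series
\begin{equation}\label{eq:Z}
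Z_t=\sum_{s\le t}\cK(t-s)\Delta L_s
\end{equation}
converges almost surely. The output for the initial state $x\in K_V$ is then
\begin{equation}\label{eq:Y}
Y_t=\cC\cS_tx+\int_0^t\cK(s)\gamma_0\D s+Z_t\in K .
\end{equation}
The model \emph{explodes} if the finite partial sums of $Z_1$ are almost surely unbounded.
\end{definition}

The models of \cite{BKK} have $U=B$ and $V=B^p$. A \emph{weak solution} of the state equation in \eqref{eq:model} is an adapted measurable $V$-valued process with locally integrable paths such that, for each $t$ and $g\in D(\cA^*)$, almost surely
\begin{equation}\label{eq:weak}
\langle g,X_t\rangle=\langle g,x\rangle+\int_0^t\langle\cA^*g,X_s\rangle\D s+\langle g,\cE L_t\rangle .
\end{equation}

\begin{proposition}\label{prop:weak}
Consider a positive model with $V=B$ and $\cC=I$, and let $x\in K$.
\begin{enumerate}
\item[i)] If the model has an output, then \eqref{eq:Y} is a weak solution.
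\item[ii)] There is at most one weak solution up to modification, and there is none if the model explodes.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L^n$ be $L$ without its jumps of norm at most $1/n$, and let $X^n$ be the process \eqref{eq:Y} driven by $L^n$. Then $L^n\to L$ locally uniformly, $X^n_t$ increases with $n$, and pathwise
\begin{equation}\label{eq:Xn}
X_t^n=x+\cA W^n_t+\cE L^n_t,\qquad W_t^n:=\int_0^tX_s^n\D s=\int_0^t\cS_{t-s}(x+\cE L_s^n)\D s .
\end{equation}

i) The jumps of norm greater than $1$ contribute locally bounded paths. The contribution of the other jumps at time $t$ has the law of $\sum_{s\le t}\cK(s)\Delta L_s\one_{\{\|\Delta L_s\|\le1\}}$, whose expected norm is finite and increasing in $t$. So $X=\lim X^n$ has locally integrable paths, and \eqref{eq:weak} follows from \eqref{eq:Xn} by dominated convergence.

ii) Let $X$ be a weak solution, $W_t=\int_0^tX_s\D s$, and $R_\lambda=(\lambda-\cA)^{-1}$ for large $\lambda$. Test \eqref{eq:weak} with $R_\lambda^*f$, where $f$ runs through a countable separating set. This shows that, for each $t$, almost surely $W_t\in D(\cA)$ and $X_t=x+\cA W_t+\cE L_t$. By Fubini's theorem, almost every path of $W$ is a strong solution of $W'=\cA W+x+\cE L$ with $W_0=0$. It therefore equals the mild solution \cite[Section~4.2]{Paz}, which is $\lim W^n$. This proves uniqueness.

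Since $R_\lambda\cA$ extends to a bounded operator, we also get $R_\lambda X_t^n\to R_\lambda X_t$. As $R_\lambda$ is positive, $\lambda R_\lambda(X_t-X_t^n)\in K$. Letting $\lambda\to\infty$ gives $X_t-X_t^n\in K$. Thus $\sup_n\|X_1^n\|\le\|X_1\|$, and the model does not explode.
\end{proof}

\begin{remark}\label{rem:pettis}
For $f\in K^*$, the scalar series $\sum_{s\le1}\langle f,\cK(1-s)\Delta L_s\rangle$ always converges, because its small jumps have the finite mean $\int_0^1\langle f,\cK(s)I_\ell\rangle\D s$. This Pettis integrability is what the proof of \cite[Proposition~2.1]{BKK} verifies. That proof then infers stochastic integrability, with a reference to \cite[Theorem~5.2]{RvG}. The inference fails for an exploding model. Indeed, $K$ is cut out by countably many $f\in K^*$, so a random vector representing all the scalar series would dominate every partial sum of $Z_1$.
\end{remark}

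All our exploding models are obtained by superposition.

\begin{lemma}\label{lem:hump}
Fix all parts of a positive model except $L$. Suppose that for every $R>0$ there is a nonzero integrable compound Poisson process $L$ with jumps in $K_U$ such that
\[
\MP\bigl(\|Z_1\|\ge R\,\ME\|L_1\|\bigr)\ge\tfrac14 .
\]
Then the model explodes for some integrable subordinator.
\end{lemma}
\begin{proof}
Take independent processes $L^k$ for $R=k2^k$, scaled so that $\ME\|L_1^k\|=2^{-k}$. Their sum is a subordinator by Lemma~\ref{lem:sub}. By the second Borel--Cantelli lemma, the partial sum of $Z_1$ over the jumps of $L^k$ has norm at least $k$ for infinitely many $k$.
\end{proof}

\section{Bounded Generators and Analytic Semigroups}\label{sec:analytic}

In this section, we examine how far smoothness of the kernel ensures existence. Let $\cK$ be strongly continuously differentiable on $[a,b]$. For finitely many $u_j\in[a,b]$ and $z_j\in K_U$, we have
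\[
\sum_j\cK(u_j)z_j=\cK(b)\sum_jz_j-\int_a^b\cK'(u)\sum_{u_j\le u}z_j\D u ,
\]
and so, by \eqref{eq:mono},
\begin{equation}\label{eq:parts}
\Norm{\sum_j\cK(u_j)z_j}\le\Bigl(\|\cK(b)\|+\int_a^b\|\cK'(u)\|\D u\Bigr)\Norm{\sum_jz_j}.
\end{equation}
Hence a positive model has an output whenever $\cC\cA$ extends to a bounded operator. This covers all bounded generators. It also covers the output, though not the state, of a CARMA$(p,q)$ model with $q\le p-2$ whose companion matrix has identities above the diagonal.

\subsection{Continuous Fields}

\begin{theorem}\label{thm:C0}
Let $\cA$ generate a positive strongly continuous semigroup on $C_0(\R^d)$ that commutes with translations. Then $\D X_t=\cA X_t\D t+\D L_t$, $X_0=0$, has a weak solution for every subordinator $L$ in $C_0(\R^d)$ if and only if $\cA$ is bounded.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{eq:parts} and Proposition~\ref{prop:weak}. Let $\cA$ be unbounded. We have $\cS_tf(x)=\int f(x+y)\,\mu_t(\D y)$ for a convolution semigroup of finite positive measures. The total mass of $\mu_t$ is of the form $e^{\omega t}$, and $\mu_t\to\delta_0$ vaguely as $t\downarrow0$. If $\mu_t(\{0\})\to1$, then $\|\cS_t-I\|\to0$, which is excluded. So there is $\kappa>0$ such that, for every $\rho>0$, we have $\mu_t(\{0<|y|<\rho\})>\kappa$ for some arbitrarily small $t$. By induction we find continuous functions $0\le f_i\le1$ with disjoint compact supports in the punctured unit ball, and disjoint open intervals $J_i\subset(0,1)$, such that
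\[
\cS_uf_i(0)>\kappa\qquad\text{for }u\in J_i,\ i\in\mathbb N .
\]

Fix $n$. Choose $\nu$ so large that a Poisson process of rate $\nu$ hits all of $J_1,\dots,J_n$ with probability at least $1/2$, and choose an integer $m\ge\nu^2$. Take points $y_\sigma$, $\sigma\in[m]^n$, at mutual distance greater than $2$. Put
\[
z_j=\sum_{\sigma\in[m]^n}\ \sum_{i\colon\sigma(i)=j}f_i(\cdot-y_\sigma),\qquad L_t=\sum_{j=1}^mN^j_tz_j ,
\]
where the $N^j$ are independent Poisson processes of rate $\nu/m$. The $z_j$ have disjoint supports and are bounded by $1$. Hence $\|L_1\|\le\max_jN_1^j\le1+\sum_j\binom{N_1^j}2$, and $\ME\|L_1\|\le2$.

Suppose that each $J_i$, $i\le n$, contains the age $u_i$ of a jump, and let $z_{\sigma(i)}$ be that jump. Since $z_{\sigma(i)}\ge f_i(\cdot-y_\sigma)$, we get $Z_1(y_\sigma)\ge\sum_i\cS_{u_i}f_i(0)\ge\kappa n$. Thus
\begin{equation}\label{eq:C0}
\ME\|L_1\|\le2,\qquad\MP\Bigl(\max_\sigma Z_1(y_\sigma)\ge\kappa n\Bigr)\ge\tfrac12 .
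\end{equation}
Lemma~\ref{lem:hump} and Proposition~\ref{prop:weak} complete the proof.
\end{proof}

\subsection{Cones with a Lower Estimate}

For $1\le r<\infty$, the cone $K$ satisfies a \emph{lower $r$-estimate} with constant $M$ if
\[
\Bigl(\sum_j\|x_j\|^r\Bigr)^{1/r}\le M\Norm{\sum_jx_j}
\]
for all finite families in $K$. We speak of a \emph{lower estimate} if this holds for some $r$. The next lemma uses the multiplicativity argument of~\cite{MP}.

\begin{lemma}\label{lem:dich}
If $K$ satisfies no lower estimate, then for every $m$ there are unit vectors $x_1,\dots,x_m\in K$ with $\|x_1+\dots+x_m\|\le2$.
\end{lemma}
\begin{proof}
Let $a_m$ be the infimum of $\|x_1+\dots+x_m\|$ over $x_j\in K$ with $\|x_j\|\ge1$. By \eqref{eq:mono} we may restrict to unit vectors, and $a_m$ is nondecreasing. Grouping terms shows that $a_{mn}\ge a_ma_n$. If some $a_m$ exceeds $1$, then $a_n\ge cn^\alpha$ for some $\alpha>0$. The $n$th largest norm in any family with $\|\sum x_j\|\le1$ is then at most $Cn^{-\alpha}$. This gives a lower $r$-estimate for $r>1/\alpha$. Hence $a_m=1$ for all $m$.
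\end{proof}

\begin{theorem}\label{thm:analytic}
If $K$ satisfies a lower estimate, then every positive model with values in $(B,K)$ and an analytic semigroup has an output. Otherwise, some such model explodes.
\end{theorem}
\begin{proof}
Suppose first that $K$ satisfies a lower $r$-estimate. Fix $t$. We may assume that $\gamma_0=0$ and that the jumps of $L$ are bounded, so that $\ME\|L_t\|<\infty$. Let $T\colon U\to B$ be positive and bounded. Applying H\"older's inequality and the lower estimate to the increments of $TL$ over $n$ equal intervals gives
\begin{equation}\label{eq:small}
\ME\|TL_{t/n}\|\le Mn^{-1/r}\|T\|\,\ME\|L_t\| .
\end{equation}

The cone $K_U$ need not satisfy a lower estimate, and $\cK'(u)$ need not be positive. To combine \eqref{eq:small} with \eqref{eq:parts}, we therefore subdivide the dyadic intervals. Cut $(2^{-k-1}t,2^{-k}t]$ into $n_k$ equal intervals $J$, with right endpoints $u_J$, and write $L(J)$ for the sum of the jumps with age in $J$. By analyticity, $\|\cK^{(l)}(u)\|\le C_lu^{-l}$ on $(0,t]$ for every $l$. By \eqref{eq:parts}, the part $Z(J)$ of $Z_t$ with ages in $J$ converges.

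Let $P_J$ be the quadratic interpolation polynomial of $\cK$ at the endpoints and the midpoint of $J$. It has the form $P_J(u)=\sum_{l=1}^3\lambda_l(u)\cK(v_l)$ with $|\lambda_l|\le1$ on $J$. The remainder $\cK-P_J$ vanishes at $u_J$, and its derivative has norm at most $C|J|^2\sup_J\|\cK'''\|$. So by \eqref{eq:parts} the remainder contributes at most $Cn_k^{-3}\|L(J)\|$ to $\|Z(J)\|$. For $P_J$, we split each $\lambda_l$ into its positive and negative parts and use \eqref{eq:mono}. Altogether,
\[
\|Z(J)\|\le2\sum_{l=1}^3\|\cK(v_l)L(J)\|+Cn_k^{-3}\|L_t\| .
\]
By \eqref{eq:small}, the expected sum of these norms over the $n_k$ intervals is at most $C(n_k2^{-k/r}+n_k^{-2})$. With $n_k=k+1$ this is summable over $k\ge0$. Hence $Z_t$ converges almost surely.

Now suppose that $K$ satisfies no lower estimate. Take the heat semigroup on $U=V=C_0(\R)$, which is analytic, and $\cE=I$. For $k\ge1$, let $y_{k,\sigma}$ be the points in \eqref{eq:C0} for $n=4^k$. By Lemma~\ref{lem:dich} there are unit vectors $x_{k,\sigma}\in K$ with $\|\sum_\sigma x_{k,\sigma}\|\le2$. Then
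\[
\cC f=\sum_{k\ge1}2^{-k}\sum_\sigma f(y_{k,\sigma})\,x_{k,\sigma}
\]
is a positive bounded operator, and $\|\cC f\|\ge2^{-k}\max_\sigma f(y_{k,\sigma})$ for $f\ge0$. By \eqref{eq:C0}, Lemma~\ref{lem:hump} applies.
\end{proof}

\section{The Decoupling Property}\label{sec:DP}

In this section, we drop all smoothness assumptions and prove the main theorem.

\begin{definition}
The cone $K$ has the \emph{decoupling property} if there is a constant $D$ such that \eqref{eq:DP} holds for all finite families of $K$-valued random vectors.
\end{definition}

This is a condition on finite arrays. It holds if and only if
\begin{equation}\label{eq:array}
\ME\Norm{\sum_{j=1}^mx_{I_jj}}\le D\max_{i\le n}\Norm{\sum_{j=1}^mx_{ij}}
\end{equation}
for all $n\times m$ arrays in $K$, where $I_1,\dots,I_m$ are independent and uniform on $[n]$. Indeed, \eqref{eq:array} is \eqref{eq:DP} for a uniformly chosen row. Conversely, apply \eqref{eq:array} to an array whose rows are $n$ independent samples of $(\xi_1,\dots,\xi_m)$. The $I_j$ are distinct with probability tending to $1$ as $n\to\infty$, and on that event $(x_{I_jj})_j$ has the law of $(\xi'_j)_j$.

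\subsection{From Arrays to Subordinators}

The first lemma is a form of Hoffmann-J\o rgensen's inequality~\cite{HJ}.

\begin{lemma}\label{lem:HJ}
Let $\eta_1,\dots,\eta_m$ be independent $K$-valued vectors with $\|\eta_j\|\le b$, and put $S=\|\sum_j\eta_j\|$. If $\MP(S>a)\le1/2$, then $\ME S\le2(a+b)$ and $\ME S^r\le C_r(a+b)^r$ for $r\ge1$. In particular, $\ME S^r\le C_r(2\ME S+b)^r$.
\end{lemma}
\begin{proof}
Stop at the first partial sum of norm greater than $a$; its norm is at most $a+b$. Independence and \eqref{eq:mono} give $\MP(S>u+a+b)\le\MP(S>a)\,\MP(S>u)$ for $u\ge0$. Hence $\MP(S>k(a+b))\le2^{-k}$.
\end{proof}

To turn an array into a subordinator, each column must occur a Poisson number of times. With many rows, some row may be concentrated on the column that occurs most often. We avoid this by reordering the rows separately.

\begin{lemma}\label{lem:sort}
Let $K$ satisfy a lower estimate, and let $N_1,N_2,\dots$ be independent Poisson variables of mean $2$. There is a constant $C$ with the following property. The entries of any finite array in $K$ with $\max_i\|\sum_jx_{ij}\|\le1$ can be permuted within each row so that
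\[
\ME\max_i\Norm{\sum_jN_jx_{ij}}\le C .
\]
\end{lemma}
\begin{proof}
Let $K$ satisfy a lower $r$-estimate with constant $M$. Consider a single row $(x_j)_{j\le m}$ and write $x_A=\sum_{j\in A}x_j$. Following Pisier~\cite{Pis}, we find a probability measure $\mu$ on $[m]$ with
\begin{equation}\label{eq:pisier}
\|x_A\|^r\le rM^r\mu(A),\qquad A\subset[m].
\end{equation}
Choose a partition $(A_k)$ of $[m]$ that maximizes $\pi=(\sum_k\|x_{A_k}\|^r)^{1/r}$. Then $\pi\le M$, and we may assume $\pi>0$. Let $\Phi$ be a functional of norm one on $\ell^r(B)$ with $\Phi((x_{A_k})_k)=\pi$, and put $\mu(A)=\pi^{-1}\Phi((x_{A\cap A_k})_k)$. This set function is additive with total mass $1$. The sets $A$ and $A_k\setminus A$ form a partition, so
\[
\pi^r\ge\|x_A\|^r+\sum_k\|x_{A_k\setminus A}\|^r\ge\|x_A\|^r+\pi^r|1-\mu(A)|^r .
\]
This shows first that $\mu\ge0$, and then \eqref{eq:pisier}.

Now order each row $i$ so that its weights $\mu_i(\{j\})$ decrease in $j$. Then $\mu_i$ is a mixture of uniform distributions on initial segments. Put $H=\max_{k\le m}k^{-1}\sum_{j\le k}N_j^{2r}$. For all $i$ and $l\ge1$, we have $\mu_i(\{j\colon N_j\ge l\})\le Hl^{-2r}$. By \eqref{eq:pisier},
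\[
\max_i\Norm{\sum_jN_jx_{ij}}\le\sum_{l\ge1}\max_i\Norm{\sum_{j\colon N_j\ge l}x_{ij}}\le r^{1/r}MH^{1/r}\sum_{l\ge1}l^{-2}.
\]
The averages that define $H$ form a reverse martingale. Doob's inequality gives $\ME H\le2(\ME N_1^{4r})^{1/2}$, independently of $m$.
\end{proof}

\begin{lemma}\label{lem:curve}
Suppose that $K$ satisfies a lower estimate but lacks the decoupling property. Then there is a constant $C$ such that, for arbitrarily large $\Lambda$, some compound Poisson process $L$ with jumps in $C(\T;K)$ satisfies $\ME\|L_1\|_\infty\le C$ and
\[
\MP\Bigl(\Norm{\sum_{s\le1}(\Delta L_s)(u+1-s)}>\Lambda/5\Bigr)\ge\tfrac12\qquad\text{for every }u\in\T .
\]
\end{lemma}
\begin{proof}
Take an $n\times m$ array whose row sums have norm at most $1$ and for which $\Lambda=\ME\|\sum_jx_{I_jj}\|>20$ is as large as we wish. Put $T=\sum_{i,j}N_{ij}x_{ij}$, with independent Poisson variables $N_{ij}$ of mean $1/n$. Each column carries a Poisson number of points, of mean $1$, in independent uniform rows. Keeping one point in each nonempty column, we see that $T$ dominates $\sum_j\delta_jx_{I_jj}$, where the $\delta_j$ are Bernoulli variables of mean $1-1/e$ and all $\delta_j,I_j$ are independent. By Jensen's inequality, this sum has expected norm at least $\Lambda/2>2(\Lambda/5+1)$. So Lemma~\ref{lem:HJ} gives
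\[
\MP(\|T\|>\Lambda/5)\ge\tfrac12 .
\]
Permutations within rows do not change the law of $T$. We may therefore now reorder the array as in Lemma~\ref{lem:sort}.

Choose continuous functions $0\le h_i\le1$ on $\T$, $i\le n$, with disjoint supports, such that $h_i=1$ on an arc $J_i$ of length $1/(2n)$. Let $L$ jump by $z_j=\sum_ih_ix_{ij}$ at rate $2$, independently for each $j$. Then $\|L_1\|_\infty=\max_i\|\sum_jN_jx_{ij}\|$, which has mean at most $C$. For fixed $u$, the numbers of jumps of type $j$ with $u+1-s\in J_i$ are independent Poisson variables of mean $1/n$. Hence the sum in the statement dominates a copy of $T$.
\end{proof}

\subsection{The Existence Theorem}

\begin{theorem}\label{thm:main}
Let $(B,K)$ be an ordered space. If $K$ has the decoupling property with constant $D$, then every positive model with values in $(B,K)$ has an output, and
\[
\ME\|Z_t\|\le D\sup_{u\le t}\|\cK(u)\|\ \ME\|L_t\| .
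\]
If $K$ lacks the decoupling property, then some positive model with values in $(B,K)$, driven by an integrable subordinator, explodes.
\end{theorem}
\begin{proof}
Assume the decoupling property and fix $t$. The jumps before time $t$ and their ages can be represented as pairs $(z_j,u_j)$, where $(z_j)$ enumerates a Poisson process of intensity $t\ell$, and the $u_j$ are independent, uniform on $[0,t]$ and independent of $(z_j)$. Given $(z_j)$, apply \eqref{eq:DP} to $\xi_j=\cK(u)z_j$, with a single uniform variable $u$. By \eqref{eq:mono} and monotone convergence,
\[
\ME\Bigl[\sup_{n\ge m}\Norm{\sum_{j=m}^n\cK(u_j)z_j}\Bigm|(z_j)\Bigr]\le D\sup_{u\le t}\|\cK(u)\|\ \Norm{\sum_{j\ge m}z_j}.
\]
The right-hand side tends to zero by Lemma~\ref{lem:sub}, and the supremum on the left decreases in $m$. So $Z_t$ converges almost surely, and $m=1$ gives the estimate.

Now let the property fail. If $K$ satisfies no lower estimate, Theorem~\ref{thm:analytic} provides an exploding model. Otherwise, take $U=V=C(\T;B)$, $\cS_tf=f(\cdot+t)$, $\cE=I$ and $\cC f=f(0)$. Then $\cK(t)f=f(t)$, and we conclude by Lemma~\ref{lem:curve} with $u=0$ and Lemma~\ref{lem:hump}.
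\end{proof}

Both the decoupling property and lower estimates pass from $K$ to $K^p$. Together with Proposition~\ref{prop:weak}, this gives a corrected form of \cite[Proposition~2.1]{BKK}.

\begin{corollary}\label{cor:BKK}
Consider a positive model with $U=B$, $V=B^p$ and initial state in $K^p$. The state equation has a unique weak solution, with values in $K^p$, in each of the following cases:
\begin{enumerate}
\item[i)] $\cA$ is bounded;
\item[ii)] the semigroup is analytic and $K$ satisfies a lower estimate;
\item[iii)] $K$ has the decoupling property.
\end{enumerate}
\end{corollary}

\begin{remark}
The exploding models in Theorems~\ref{thm:analytic} and~\ref{thm:main} use auxiliary state spaces. We do not claim that every cone without the decoupling property admits one with state space $B^p$. Theorem~\ref{thm:C0} above and Theorem~\ref{thm:bochner} below give exploding models on the space itself.
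\end{remark}

\section{Examples of Cones With and Without Decoupling}\label{sec:examples}

In this section, we decide the decoupling property in several scales of function spaces. If the norm is additive on the cone, as in $L^1$, it holds with $D=1$.

\subsection{Bochner Spaces and Mixed Norms}

We first show when the essential supremum in \eqref{eq:DP} can be replaced by a moment.

\begin{proposition}\label{prop:moment}
Let $1\le r<\infty$. The cone $K$ has the decoupling property and satisfies a lower $r$-estimate if and only if
\begin{equation}\label{eq:DPr}
\ME\Norm{\sum_j\xi_j'}^r\le C\,\ME\Norm{\sum_j\xi_j}^r
\end{equation}
for all finite families of $K$-valued random vectors. The constant $C$ can be chosen to depend only on $r$, $D$ and $M$.
\end{proposition}
\begin{proof}
Clearly \eqref{eq:DPr} implies \eqref{eq:DP}. For $\xi_j=\one_Gx_j$, $j\le m$, with $\MP(G)=\varepsilon$, it gives $\varepsilon(1-\varepsilon)^{m-1}\sum_j\|x_j\|^r\le C\varepsilon\|\sum_jx_j\|^r$. Letting $\varepsilon\to0$ yields the lower estimate.

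Conversely, let $\ME\|\sum_j\xi_j\|^r=1$. Write $\xi_j=\alpha_j+\beta_j$ with $\alpha_j=\xi_j\one_{\{\|\xi_j\|\le1\}}$, and split $\xi_j'$ in the same way. The lower estimate gives $\sum_j\ME\|\beta_j\|\le\sum_j\ME\|\beta_j\|^r\le M^r$. Rosenthal's inequality for independent nonnegative variables~\cite{Rosenthal} then yields
\[
\ME\Bigl(\sum_j\|\beta_j'\|\Bigr)^r\le C_r\Bigl[\Bigl(\sum_j\ME\|\beta_j\|\Bigr)^r+\sum_j\ME\|\beta_j\|^r\Bigr]\le C .
\]

For the $\alpha_j$, cut $[m]$ into consecutive random blocks, closing a block as soon as its sum has norm greater than $1$. Every block sum has norm at most $2$. By the lower estimate, the number $R\ge1$ of blocks is at most $1+M^r\|\sum_j\xi_j\|^r$. So $\rho=\ME R\le1+M^r$. Equip $\{(\omega,k)\colon1\le k\le R(\omega)\}$ with $\rho^{-1}$ times the product of $\MP$ and counting measure. On this probability space, put
\[
\zeta_j(\omega,k)=\alpha_j(\omega)\,\one\{j\text{ lies in the $k$th block}\}.
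\]
Then $\|\sum_j\zeta_j\|\le2$. Each $j$ lies in exactly one block, so $\zeta_j$ has the law of $\delta_j\alpha_j'$, where the $\delta_j$ are further independent Bernoulli variables of mean $1/\rho$. Jensen's inequality and \eqref{eq:DP} give
\[
\ME\Norm{\sum_j\alpha_j'}\le\rho\,\ME\Norm{\sum_j\delta_j\alpha_j'}\le2\rho D ,
\]
and Lemma~\ref{lem:HJ} bounds the $r$th moment.
\end{proof}

\begin{theorem}\label{thm:bochner}
Let $(B,K)$ be an ordered space, $1\le r<\infty$, and $F=L^r(\R;B)$. The following are equivalent:
\begin{enumerate}
\item[i)] $K$ has the decoupling property and satisfies a lower $r$-estimate;
\item[ii)] the cone $L^r(\R;K)$ has the decoupling property;
\item[iii)] the state equation of every positive model with $U=F$ and $V=F^p$, $p\in\mathbb N$, has a weak solution for every positive initial state;
\item[iv)] the transport equation $\D X_t=\partial_uX_t\D t+\D L_t$, $X_0=0$, has a weak solution in $F$ for every subordinator $L$ in $F$.
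\end{enumerate}
In this case $L^r(\R;K)$ also satisfies a lower $r$-estimate.
\end{theorem}
\begin{proof}
By Fubini's theorem, \eqref{eq:DPr} passes from $K$ to $L^r(\R;K)$. So i) implies ii) and the last assertion. Corollary~\ref{cor:BKK} shows that ii) implies iii), and iv) is a special case of iii). We now assume that i) fails, and verify the hypothesis of Lemma~\ref{lem:hump} for $\cK(t)f=f(\cdot+t)$. By Proposition~\ref{prop:weak}, iv) then fails.

Suppose first that $K$ satisfies no lower $r$-estimate. Let the $N_j$ be as in Lemma~\ref{lem:sort}. We claim that there is a sequence of finite families $(x_j)$ in $K$ with
\[
\|x_j\|\le1,\qquad\Lambda:=\sum_j\|x_j\|^r\to\infty,\qquad\ME\Norm{\sum_jN_jx_j}=o(\Lambda^{1/r}).
\]
If $K$ satisfies a lower estimate for another exponent, take families with $\|\sum_jx_j\|\le1$ and $\Lambda\to\infty$, and apply Lemma~\ref{lem:sort} to a single row. If not, take the families of Lemma~\ref{lem:dich}. For these, $\Lambda=m$ and $\ME\|\sum_jN_jx_j\|\le2\ME\max_jN_j\le2(m\,\ME N_1^{2r})^{1/(2r)}$. This proves the claim.

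Let $L$ jump by $\varepsilon^{-1/r}\one_{[0,\varepsilon]}x_j$ at rate $2$, independently for each $j$. Then $\|L_1\|_F=\|\sum_jN_jx_j\|$. For small $\varepsilon$, the jump times in $[0,1]$ are more than $\varepsilon$ apart with probability at least $3/4$. In that case the translated jumps have disjoint supports, and $\|Z_1\|_F^r=\sum_jN_j\|x_j\|^r$. The last sum has mean $2\Lambda$ and variance at most $2\Lambda$. For large $\Lambda$ we obtain $\MP(\|Z_1\|_F\ge\Lambda^{1/r})\ge1/2$, as required.

Suppose next that $K$ satisfies a lower $r$-estimate but lacks the decoupling property. Take $L$ from Lemma~\ref{lem:curve}, regard its jumps as periodic functions, and multiply them by $\one_{[0,2]}$. Then $\ME\|L_1\|_F\le2C$. The set of $u\in[0,1]$ with $\|Z_1(u)\|>\Lambda/5$ has expected length at least $1/2$. So it has length at least $1/4$ with probability at least $1/3$, and on that event $\|Z_1\|_F\ge\Lambda/20$.
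\end{proof}

\begin{corollary}\label{cor:mixed}
Let $1\le r_1,\dots,r_d<\infty$ and $F=L^{r_1}(\R;L^{r_2}(\R;\cdots L^{r_d}(\R)))$. If $r_1\ge r_2\ge\dots\ge r_d$, then the positive cone of $F$ has the decoupling property, and all positive state equations on $F^p$ have weak solutions. Otherwise the cone lacks this property, and the transport equation in the outer variable has no weak solution for some integrable subordinator.
\end{corollary}
\begin{proof}
The cone $\R_+$ has the decoupling property and satisfies every lower estimate. Apply Theorem~\ref{thm:bochner} inductively, starting from the innermost space. If $L^b(\R;K)$ has the decoupling property, it satisfies a lower $a$-estimate for all $a\ge b$. Disjointly supported functions show that it satisfies none for $a<b$.
\end{proof}

Generators of positive semigroups are quasi-monotone. So the transport equation on $L^2(\R;L^3(\R))$ and the heat equation on $C_0(\R)$ both give counterexamples to \cite[Proposition~2.1]{BKK}, with $p=1$.

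\subsection{Orlicz and Lorentz Spaces}

\begin{proposition}\label{prop:orlicz}
Let $\phi$ be convex on $[0,\infty)$, with $\phi(0)=0$ and $\phi(u)>0$ for $u>0$. Suppose that $\phi(u)/u^r$ is nonincreasing for some $1\le r<\infty$, and let $\mu$ be a $\sigma$-finite Borel measure on a Polish space. Then the positive cone of $L^\phi(\mu)$, with the Luxemburg norm, satisfies \eqref{eq:DPr} with a constant depending only on $r$.
\end{proposition}
\begin{proof}
We first give a short proof of the scalar inequality of~\cite{dlP}. Let the $\xi_j\ge0$ be bounded real variables, take the $\xi_j'$ independent of them, and let $S$ and $S'$ be the two sums. The function $\psi(u)=\phi(u)/u$, $\psi(0)=0$, is nondecreasing. Therefore
\[
\ME\phi(S')=\sum_j\ME\bigl[\xi_j\,\psi(\xi_j+S'-\xi_j')\bigr]\le\ME\bigl[S\,\psi(S+S')\bigr].
\]
If $S\le2^{-r}S'$, then $S\psi(S+S')\le\phi(S')/2$. Otherwise $S\psi(S+S')\le(1+2^r)^{r-1}\phi(S)$. Hence $\ME\phi(S')\le C_r\ME\phi(S)$.

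Apply this pointwise to an array in $L^\phi(\mu)$ and integrate. Since $\|f\|\le1+\int\phi(|f|)\D\mu$, we obtain \eqref{eq:array} with $D=1+C_r$. Next, let $f_j\ge0$ and $\|\sum_jf_j\|=1$. Then $\|f_j\|^r\le\int\phi(f_j)\D\mu$, and superadditivity of $\phi$ gives $\sum_j\|f_j\|^r\le1$. Proposition~\ref{prop:moment} applies.
\end{proof}

\begin{theorem}\label{thm:lorentz}
Let $1<a<\infty$ and $1\le b<\infty$. The positive cone of the Lorentz space $L^{a,b}(\R)$ has the decoupling property if and only if $b\ge a$.
\end{theorem}
\begin{proof}
The case $b=a$ is contained in Corollary~\ref{cor:mixed}. For $b>a$ we have $L^{a,b}=(L^1,L^b)_{\theta,b}$, where $1/a=1-\theta+\theta/b$ \cite[Theorem~5.3.1]{BL}. That is,
\[
\|f\|^b\asymp\sum_{k\in\mathbb Z}2^{-k\theta b}\|f\|_{(k)}^b,\qquad\|f\|_{(k)}=\inf_{f=f_0+f_1}\bigl(\|f_0\|_1+2^k\|f_1\|_b\bigr).
\]
Up to a scalar factor, $\|\cdot\|_{(k)}$ is the norm of $L^1(\mu)+L^b(\mu)$ for a multiple $\mu$ of Lebesgue measure. That norm is equivalent to the norm of $L^\phi(\mu)$ with $\phi(u)=\int_0^u\min(v^{b-1},1)\D v$, with constants depending only on $b$. By Proposition~\ref{prop:orlicz}, the norms $\|\cdot\|_{(k)}$ satisfy \eqref{eq:DPr} with $r=b$ and a common constant. Summing over $k$ gives \eqref{eq:DPr} for $L^{a,b}$.

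For $b<a$ we use $\|f\|^b\asymp\int_0^\infty u^{b-1}|\{|f|>u\}|^{b/a}\D u$. For $i\le n$, cut a set of measure $2^{-ia}$ into $n$ sets $G_{ij}$ of equal measure, and put $x_{ij}=2^i\one_{G_{ij}}$. The norms of the row sums are bounded independently of $n$. For $f=\sum_jx_{I_jj}$, each row $i$ that is selected contributes at least $cn^{-b/a}$ to the integral, from $u\in(2^{i-1},2^i)$. The number of selected rows is at most $n$ and has mean at least $n/2$. So $\ME\|f\|\ge cn^{1/b-1/a}$, and \eqref{eq:array} fails.
\end{proof}

\section{General L\'evy Noise in Banach Lattices}\label{sec:levy}

In this section, neither the noise nor the kernel is assumed to be positive. Let $L$ be a L\'evy process in a separable Banach space $U$, and let $\cK\colon[0,1]\to\mathcal L(U,B)$ be strongly continuous. For $f\in B^*$, the scalar integral $\int_0^1\langle\cK(s)^*f,\D L_s\rangle$ is defined term by term from the L\'evy--It\^o decomposition. We call $\cK$ \emph{integrable} if there is a $B$-valued random vector $Y$ such that, for every $f$, this integral equals $\langle f,Y\rangle$ almost surely.

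\begin{theorem}\label{thm:levy}
Let $B$ be a separable Banach lattice. Every strongly continuous kernel is integrable against every L\'evy process, in every separable space $U$, if and only if $B$ has type~$2$ and its positive cone has the decoupling property.
\end{theorem}
\begin{proof}
The decoupling property is necessary by Theorem~\ref{thm:main} and Remark~\ref{rem:pettis}. The necessity of type~$2$ is classical~\cite{RS}, and we recall the argument. For a real Brownian motion $\beta$, the closed graph theorem gives $\ME\|\int_0^1h\D\beta\|^2\le C\|h\|_\infty^2$ on $C([0,1];B)$. Let $x_j\ne0$ with $\sum_j\|x_j\|^2=1$. Choose continuous functions $h_j$, supported on disjoint intervals of length $\|x_j\|^2$, with $\int h_j^2=1$ and $|h_j|\le2/\|x_j\|$. Then $h=\sum_jh_jx_j$ yields the Gaussian type~$2$ inequality.

Conversely, let $B$ have both properties. We use the following facts from \cite[Sections~1.b, 1.d and~1.f]{LT}. A separable lattice of type~$2$ is $2$-convex and can be represented as an order continuous lattice of measurable functions. Moreover, $\ME\|\sum_j\varepsilon_jx_j\|\asymp\|(\sum_jx_j^2)^{1/2}\|$ for independent random signs $\varepsilon_j$. We claim that, for arbitrary $B$-valued $\xi_j$,
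\begin{equation}\label{eq:signed}
\ME\Norm{\sum_j\varepsilon_j\xi_j'}\le C\,\esssup\,\ME_\varepsilon\Norm{\sum_j\varepsilon_j\xi_j}.
\end{equation}

Put $w=(\sum_j\xi_j^2)^{1/2}$ and assume $\|w\|\le1$. With an independent uniform variable $\vartheta$ on $[0,1)$, define pointwise
\[
\zeta_j=w\,\one\Bigl\{\sum_{l<j}\xi_l^2\le\vartheta w^2<\sum_{l\le j}\xi_l^2\Bigr\}.
\]
Then $\zeta_j\ge0$, $\sum_j\zeta_j=w$ and $\ME_\vartheta\zeta_j^2=\xi_j^2$. Construct the pairs $(\xi_j',\zeta_j')$ from independent copies of $((\xi_l)_l,\vartheta)$, one for each $j$, and let $\ME_\vartheta$ average over all copies of $\vartheta$. Then
\[
\sum_j(\xi_j')^2=\ME_\vartheta\sum_j(\zeta_j')^2\le\ME_\vartheta\Bigl(\sum_j\zeta_j'\Bigr)^2 .
\]
By $2$-convexity, $\ME\|(\sum_j(\xi_j')^2)^{1/2}\|^2\le C\,\ME\|\sum_j\zeta_j'\|^2$. The right-hand side is bounded by \eqref{eq:DP} and Lemma~\ref{lem:HJ}. This proves \eqref{eq:signed}.

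The drift and the large jumps of $L$ are integrated pathwise. For the Wiener part $W$, type~$2$ gives $\ME\|\int_0^1\cK\D W\|^2\le C\int_0^1\ME\|\cK(s)W_1\|^2\D s$ for step kernels. So the Riemann sums converge in $L^2(\Omega;B)$.

It remains to treat the small jumps. Let $(s_j,z_j)$ be the jump times in $[0,1]$ and the jumps with $\delta'<\|z_j\|\le\delta$. Let $\tilde Z$ and $\tilde L$ be the centered versions of $\sum_j\cK(s_j)z_j$ and $\sum_jz_j$. A centered Poisson sum and its version with random signs have the laws of $S_++S_-$ and $S_+-S_-$, where $S_\pm$ are independent centered sums of half the intensity. Their expected norms therefore differ by a factor of at most $2$. Applying \eqref{eq:signed} conditionally on $(z_j)$, as in the proof of Theorem~\ref{thm:main}, we obtain
\[
\ME\|\tilde Z\|\le C\sup_s\|\cK(s)\|\ \ME\Norm{\sum_j\varepsilon_jz_j}\le2C\sup_s\|\cK(s)\|\ \ME\|\tilde L\| .
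\]
The compensated sums of small jumps of $L$ are conditional expectations of their integrable limit, so they converge in $L^1(\Omega;U)$. Hence the right-hand side tends to zero with $\delta$, uniformly in $\delta'$. The compensated integrals of $\cK$ thus converge in $L^1(\Omega;B)$, and their limit represents the scalar integrals.
\end{proof}

For example, $L^a(\R;L^b(\R))$ with $1\le a,b<\infty$ has type~$2$ exactly when $a,b\ge2$, and this suffices for Wiener noise. By Corollary~\ref{cor:mixed} and Theorem~\ref{thm:levy}, the condition for general L\'evy noise is $a\ge b\ge2$.

\begin{thebibliography}{99}
\bibitem{AT} C.~D. Aliprantis and R.~Tourky, \emph{Cones and Duality}, Amer. Math. Soc., 2007.
\bibitem{BK} F.~E. Benth and S.~Karbach, Multivariate continuous-time autoregressive moving-average processes on cones, \emph{Stochastic Process. Appl.} 162 (2023).
\bibitem{BKK} F.~E. Benth, S.~Karbach and A.~Khedher, Measure-valued CARMA processes, arXiv:2505.08852 (version of May 2025).
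\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, 1976.
\bibitem{BZ} Z.~Brze\'zniak and J.~Zabczyk, Regularity of Ornstein--Uhlenbeck processes driven by a L\'evy white noise, \emph{Potential Anal.} 32 (2010).
\bibitem{dA} A.~de Acosta, Exponential moments of vector valued random series and triangular arrays, \emph{Ann. Probab.} 8 (1980).
\bibitem{dlP} V.~H. de la Pe\~na, Bounds on the expectation of functions of martingales and sums of positive RVs in terms of norms of sums of independent random variables, \emph{Proc. Amer. Math. Soc.} 108 (1990).
\bibitem{Det} E.~Dettweiler, Banach space valued processes with independent increments and stochastic integration, in \emph{Probability in Banach Spaces IV}, Lecture Notes in Math. 990, Springer, 1983.
\bibitem{DvNW} J.~Dettweiler, J.~van Neerven and L.~Weis, Space-time regularity of solutions of the parabolic stochastic Cauchy problem, \emph{Stoch. Anal. Appl.} 24 (2006).
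\bibitem{Dir} S.~Dirksen, It\^o isomorphisms for $L^p$-valued Poisson stochastic integrals, \emph{Ann. Probab.} 42 (2014).
\bibitem{GZ} E.~Gin\'e and J.~Zinn, Central limit theorems and weak laws of large numbers in certain Banach spaces, \emph{Z. Wahrsch. Verw. Gebiete} 62 (1983).
\bibitem{HJ} J.~Hoffmann-J\o rgensen, Sums of independent Banach space valued random variables, \emph{Studia Math.} 52 (1974).
\bibitem{HJP} J.~Hoffmann-J\o rgensen and G.~Pisier, The law of large numbers and the central limit theorem in Banach spaces, \emph{Ann. Probab.} 4 (1976).
\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
\bibitem{MS} K.~Makarychev and M.~Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, \emph{J. ACM} 65 (2018).
\bibitem{MP} B.~Maurey and G.~Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976).
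\bibitem{vNR} J.~van Neerven and M.~Riedle, L\'evy measures on Banach spaces, preprint, 2024.
\bibitem{vNW} J.~van Neerven and L.~Weis, Stochastic integration of functions with values in a Banach space, \emph{Studia Math.} 166 (2005).
\bibitem{Paz} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.
\bibitem{PR} V.~P\'erez-Abreu and A.~Rocha-Arteaga, On the L\'evy--Khintchine representation of L\'evy processes in cones of Banach spaces, \emph{Publ. Mat. Urug.} 11 (2006).
\bibitem{Pis} G.~Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations, \emph{Math. Ann.} 276 (1986).
\bibitem{Rie} M.~Riedle, Ornstein--Uhlenbeck processes driven by cylindrical L\'evy processes, \emph{Potential Anal.} 42 (2015).
\bibitem{RvG} M.~Riedle and O.~van Gaans, Stochastic integration for L\'evy processes with values in Banach spaces, \emph{Stochastic Process. Appl.} 119 (2009).
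\bibitem{Rosenthal} H.~P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970).
\bibitem{Ros} J.~Rosi\'nski, Bilinear random integrals, \emph{Dissertationes Math.} 259 (1987).
\bibitem{RS} J.~Rosi\'nski and Z.~Suchanecki, On the space of vector-valued functions integrable with respect to the white noise, \emph{Colloq. Math.} 43 (1980).
\end{thebibliography}
\end{document}
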